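\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Wm}{W^{1+i}_{\textup{max}}}

\begin{document}

\title{Lower Bounds on the Numerical Range and Partial Transpose Relaxations for Every Matrix Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johnston and Pipes used the numerical range to bound the largest squared operator norm of a matrix of Frobenius norm one in a subspace of real $m\times n$ matrices. We ask how small such a bound can be. For every subspace of dimension $k=o((mn)^{1/4})$, we show that their bound is at least $(1-o(1))\sqrt{k/(mn)}$, and that the constant is optimal. For every subspace of any dimension $k$, we show that even the stronger semidefinite programming relaxation based on the partial transpose is at least $k^{1/6}/(2\sqrt{mn})$; we do not know the optimal exponent. When $k\le m=n$ the true value is typically of order $1/n$, but neither method can establish a bound of that order for any family of subspaces of growing dimension. We give applications to positive linear maps and entanglement witnesses.
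\end{abstract}

\section{Introduction}

The numerical range of a complex square matrix $A$ is the convex set $W(A)=\{x^*Ax:\|x\|=1\}$. Johnston and Pipes \cite{JP} showed that it gives quickly computable bounds on optimizations over real product vectors. One of their applications concerns the quantity
\[
 d(\cS)=\max\{\|A\| : A\in\cS,\ \|A\|_{\textup F}\le 1\},
\]
where $\cS$ is a subspace of real $m\times n$ matrices and $\|\cdot\|$, $\|\cdot\|_{\textup F}$ are the operator and Frobenius norms. If $P_\cS$ is the orthogonal projection onto $\cS$ and $\Gamma$ is the partial transpose, their Theorem~3 says that
\[
 d(\cS)^2\le \Wm(P_\cS),\quad\text{where}\quad \Wm(B)=\max\{c\in\R : c(1+i)\in W(B+iB^\Gamma)\}.
\]
They also consider a slower semidefinite programming (SDP) bound, which we denote by $\nu(P_\cS)$. It lies between these two numbers.

A bound below $1$ shows that $\cS$ has no matrix of rank one, and smaller bounds show that $\cS$ is farther from such matrices. Most subspaces are almost as far from them as possible. Indeed, when $m=n$ every non-zero subspace has $d(\cS)^2\ge 1/n$, while a Haar-random subspace of dimension at most $n$ has $d(\cS)^2\le C/n$ with probability tending to one, for an absolute constant $C$. This is Dvoretzky's theorem for the operator norm \cite{FLM,AS}. Its complex version supplies the highly entangled subspaces of quantum information theory \cite{HLW}.

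In this work we ask whether either relaxation can prove a bound of this quality for \emph{any} subspace of large dimension, even one designed for the purpose. The answer is no. For every $k$-dimensional subspace $\cS$ of real $m\times n$ matrices, we prove the following.
\begin{itemize}
 \item If $k=o((mn)^{1/4})$ then $\Wm(P_\cS)\ge(1-o(1))\sqrt{k/(mn)}$. The constant is optimal, and some restriction on $k$ is necessary.
 \item For all $k,m,n$ we have $\nu(P_\cS)\ge k^{1/6}/(2\sqrt{mn})$. This also limits the numerical range bound applied to any other matrix that represents the same optimization problem.
\end{itemize}
The second inequality holds for complex subspaces as well, with the relaxation to states with positive partial transpose. We do not determine its best exponent, but we give examples showing that $k^{1/6}$ cannot be replaced by a function that grows faster than $\sqrt{k/\log k}$.

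The closest earlier results that we know of concern random subspaces or particular families. Montanaro \cite{Mon} showed that $\|P_\cS^\Gamma\|$ has order $\sqrt{k/(mn)}$ for random complex subspaces, in a wide range of dimensions. Ge and Tang \cite{GT} showed that the non-negative quartic forms attached to anticommuting symmetric matrices are, outside a short list of cases, not sums of squares. Our bounds assume neither randomness nor algebraic structure. There is also a connection with Hurwitz's problem on sums of squares \cite{HWY,Hru}, which we describe in Remark~\ref{rem:gap}.

\subsection{Organization of Paper}

Section~\ref{sec:prelim} fixes notation and describes the dual of the SDP. Section~\ref{sec:main} contains our main results (Theorems~\ref{thm:range} and~\ref{thm:sdp}), and Section~\ref{sec:compare} compares them with elementary bounds and with examples. Applications appear in Section~\ref{sec:apps}, and the complex case is treated in Section~\ref{sec:complex}. In Section~\ref{sec:eig} we prove the eigenvalue inequality from which Theorem~\ref{thm:sdp} follows.

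\section{Relaxations of Optimization over Product Vectors}\label{sec:prelim}

Matrices are real except in Section~\ref{sec:complex} and when we form a numerical range. Subspaces are non-zero, and positive semidefinite matrices are symmetric. We write $M_{m,n}$ for the space of $m\times n$ matrices with the Frobenius inner product, and $M_n=M_{n,n}$. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$.

We identify $M_{m,n}$ with $\R^m\otimes\R^n$ through $\vc(vw^T)=v\otimes w$, so that $U\otimes V$ acts as $Z\mapsto UZV^T$. (The convention in \cite{JP} lists the factors in the other order, which affects none of our quantities.) The partial transpose is the linear map with $(U\otimes V)^\Gamma=U\otimes V^T$. If $B=\sum_i\vc(A_i)\vc(A_i)^T$, then comparing entries shows that
\begin{equation}\label{eq:pt}
 B^\Gamma\ \text{acts as}\ Z\mapsto\sum_iA_iZ^TA_i,\qquad\text{and hence}\qquad (B^\Gamma)^2=\sum_{i,j}A_iA_j^T\otimes A_i^TA_j .
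\end{equation}

Each $B\in M_m\otimes M_n$ defines a biquadratic form $f_B(v,w)=(v\otimes w)^TB(v\otimes w)$, whose maximum over unit vectors is denoted by $\mu_{\textup{max}}(B)$. In particular, $\mu_{\textup{max}}(P_\cS)=d(\cS)^2$. The SDP of \cite[Section~3.1]{JP} is
\[
 \nu(B)=\max\{\tr(BX) : X\succeq O,\ X^\Gamma=X,\ \tr(X)=1\}.
\]

\begin{lemma}\label{lem:dual}
Let $B\in M_m\otimes M_n$ be symmetric.
\begin{enumerate}
 \item[(a)] If $f_{B'}=f_B$ then $\mu_{\textup{max}}(B)\le\nu(B)\le\Wm(B')$.
 \item[(b)] The number $\nu(B)$ is the least $c$ such that $B\preceq cI+Y$ for some symmetric $Y$ with $Y^\Gamma=-Y$. Equivalently, it is the least $c$ such that $c\|v\|^2\|w\|^2-f_B(v,w)$ is a sum of squares of bilinear forms.
\end{enumerate}
\end{lemma}

\begin{proof}
For unit vectors $v,w$, the matrices $vv^T\otimes ww^T$ are feasible, which gives the first inequality in (a). They also span the symmetric matrices fixed by $\Gamma$. Thus every feasible $X$ satisfies $\tr\big((B'+iB'^\Gamma)X\big)=(1+i)\tr(BX)$. This number belongs to $W(B'+iB'^\Gamma)$ by the spectral decomposition of $X$ and convexity of the numerical range, which gives the second inequality.

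The first statement in (b) is strong duality, which applies because $I/(mn)$ is a positive definite feasible point \cite{BV}. The second follows because a symmetric $Y$ has $f_Y=0$ exactly when $Y^\Gamma=-Y$.
\end{proof}

We call $M\in M_m\otimes M_n$ a \emph{certificate} if
\[
 M\succeq O\quad\text{and}\quad M+M^\Gamma=2I .
\]
Lemma~\ref{lem:dual}(b) shows that $P_\cS\preceq\nu(P_\cS)M$ for some certificate $M$. Every certificate satisfies $\tr(M)=mn$, $f_M(v,w)=\|v\|^2\|w\|^2$, and
\begin{equation}\label{eq:flip}
 \tr(MZ)+\tr(MZ^\Gamma)=2\tr(Z)\quad\text{for all } Z\in M_m\otimes M_n .
\end{equation}
If we write $M=\sum_a\vc(C_a)\vc(C_a)^T$, then $\sum_a(v^TC_aw)^2=\|v\|^2\|w\|^2$. It follows that for all symmetric $Z_1\in M_m$ and $Z_2\in M_n$ we have
\begin{equation}\label{eq:depol}
 \sum_aC_a^TZ_1C_a=\tr(Z_1)I\quad\text{and}\quad\sum_aC_aZ_2C_a^T=\tr(Z_2)I .
\end{equation}

We will often use the Cauchy--Schwarz inequality in the following form, which is valid whenever $N\succeq O$:
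\begin{equation}\label{eq:cs}
 \Big(\sum_a\tr(NU_aV_a)\Big)^2\le\tr\Big(N\sum_aU_aU_a^T\Big)\,\tr\Big(N\sum_aV_a^TV_a\Big).
\end{equation}

\section{Main Results}\label{sec:main}

Our first result concerns the numerical range bound itself. The eigenvalues of $P_\cS^\Gamma$ have root mean square $\sqrt{k/(mn)}$, and we show that for small $k$ the bound cannot fall much below this number.

\begin{theorem}\label{thm:range}
If $\cS\subseteq M_{m,n}$ is a subspace of dimension $k$, then
\[
 \Wm(P_\cS)\ge\Big(1-\frac{8k^2}{\sqrt{mn}}\Big)\sqrt{\frac{k}{mn}} .
\]
\end{theorem}

\begin{proof}
Put $P=P_\cS$, $H=P^\Gamma$, $\omega=\Wm(P)$, $D=\sqrt{mn}$, and $\eta=k^2/D$. We may assume that $\eta<1/8$ and $\omega\le\sqrt k/D$. Choose an orthonormal basis $A_1,\dots,A_k$ of $\cS$ and define
\[
 P_1=\sum_iA_iA_i^T,\qquad P_2=\sum_iA_i^TA_i,\qquad u_j=\tr(P_j^2),\qquad u=\sqrt{u_1u_2},\qquad b=k\omega .
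\]
We have
\begin{equation}\label{eq:Ai}
 1/\min\{m,n\}\le\|A_i\|^2\le d(\cS)^2\le\omega,
\end{equation}
so $H$, $P_1$, and $P_2$ all have norm at most $b$, and $b\le\eta$. Since $P_1$ and $P_2$ have trace $k$, we also have $u_1\ge k^2/m$, $u_2\ge k^2/n$, and $u\ge k^2/D$.

We first claim that at most $k$ eigenvalues of $H$ exceed $c=(1+2\eta)\omega$. Otherwise some unit vector $x\in\ker P$ has $h=x^THx>c$. Take a unit vector $y$ in the range of $P$ and put $h'=y^THy$. Then $W(P+iH)$ contains $ih$ and $1+ih'$. The segment between these points contains $t(1+i)$, where
\[
 t=\frac{h}{1+h-h'}\ge\frac{h}{1+2\eta}>\omega .
\]
This contradicts the definition of $\omega$ and proves the claim.

Next we bound the third moment of $H$. By Equation~\eqref{eq:pt},
\[
 \tr(H^3)=\tr\big(P(H^2)^\Gamma\big)=\sum_{i,j,l}\tr\big(A_l^T(A_iA_j^T)A_l(A_i^TA_j)\big).
\]
Since $\sum_{i,j}\|A_iA_j^T\|_{\textup F}^2=u_2$ and $\sum_{i,j}\|A_i^TA_j\|_{\textup F}^2=u_1$, it follows that
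\begin{equation}\label{eq:third}
 |\tr(H^3)|\le\sum_l\|A_l\|^2\sum_{i,j}\|A_iA_j^T\|_{\textup F}\|A_i^TA_j\|_{\textup F}\le bu .
\end{equation}

Now let $E$ be the positive part of $H-cI$, so that $N=cI-H+E$ is positive semidefinite, and let $Z=P_1\otimes I$. The matrix $E$ has rank at most $k$ and norm at most $b$. Hence $|\tr(EUV)|\le kb^3$ whenever $U,V\in\{H,Z\}$. Inequality~\eqref{eq:Ai} gives $cn\ge1$ and $m=D^2/n\le D^2\omega$, so
\[
 \frac{kb^3}{u_1}\le k^2\omega^4D^2\le\eta^2\qquad\text{and}\qquad\frac{kb^3}{ck}\le k^3\omega^2\le\eta^2 .
\]
The partial traces of $H$ and $H^2$ over the second factor both equal $P_1$. Thus $\tr(HZ)=\tr(H^2Z)=u_1$ and $\tr(HZ^2)\ge0$. Together with $\tr(H^2)=k$ and Inequality~\eqref{eq:third}, these facts give
\begin{align*}
 -\tr(NHZ)&\ge(1-c-\eta^2)u_1,\\
 \tr(NZ^2)&\le(1+\eta^2)cnu_1,\\
 \tr(NH^2)&\le(1+\eta^2)ck+bu .
\end{align*}
By Inequality~\eqref{eq:cs},
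\[
 (1-c-\eta^2)^2u_1\le(1+\eta^2)cn\big((1+\eta^2)ck+bu\big).
\]
Using $Z=I\otimes P_2$ gives the same inequality with $u_2,m$ in place of $u_1,n$. The geometric mean of the two inequalities is
\[
 (1-c-\eta^2)^2u\le(1+\eta^2)^2c^2kD+(1+\eta^2)cbDu .
\]
Both $c$ and $cbD$ are at most $5\eta/4$, and $\eta^2\le\eta/8$. Therefore $(1-5\eta)u\le(1+\eta^2)^2c^2kD$. Since $u\ge k^2/D$, we conclude that
\[
 \omega\ge\frac{\sqrt{1-5\eta}}{(1+2\eta)(1+\eta^2)}\,\frac{\sqrt k}{D}\ge(1-8\eta)\frac{\sqrt k}{D}. \qedhere
\]
\end{proof}

One could try to evade Theorem~\ref{thm:range} by taking $k$ large, by replacing $P_\cS$ with another matrix that has the same biquadratic form, or by solving the SDP. By Lemma~\ref{lem:dual}(a), our second result limits all three approaches. We defer its proof to Section~\ref{sec:eig}.

\begin{theorem}\label{thm:sdp}
If $\cS\subseteq M_{m,n}$ is a subspace of dimension $k$, then
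\[
 \Wm(P_\cS)\ge\nu(P_\cS)\ge\frac{k^{1/6}}{2\sqrt{mn}} .
\]
\end{theorem}

\subsection{Comparison with Known Bounds}\label{sec:compare}

Product vectors and the feasible point $I/(mn)$ give the elementary bounds
\[
 \nu(P_\cS)\ge\frac1{\min\{m,n\}}\quad\text{and}\quad\nu(P_\cS)\ge\frac{k}{mn}.
\]
When $k\le m=n$, these say only that $\nu(P_\cS)\ge1/n$.

A better bound is available if $P_\cS^\Gamma\succeq-hI$ for a small $h\ge0$. The matrix $P_\cS+P_\cS^\Gamma+hI$ is then feasible after normalization, so $\nu(P_\cS)\ge k/(2k+hmn)$. This has order $\sqrt{k/(mn)}$ when $h$ does, as in the random setting of \cite{Mon}. However, $h$ may have to be much larger. Suppose that $\cS\subseteq M_n$ is spanned by $k\ge2$ anticommuting symmetric orthogonal matrices $U_1,\dots,U_k$. Then $U_1U_2$ is an eigenvector of $P_\cS^\Gamma$ with eigenvalue $-(k-4)/n$, and the bound is again only $O(1/n)$. Large negative eigenvalues are thus the main difficulty in Theorem~\ref{thm:sdp}.

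The next three examples show how much room is left in our results. They use the inequality $\Wm(B)\le\lambda_1(pB+(1-p)B^\Gamma)$ for symmetric $B$ and real $p$, which follows directly from the definition. We write $\Omega=\vc(I_\ell)\vc(I_\ell)^T$ and $F=\Omega^\Gamma$, so that $F$ swaps the factors of $\R^\ell\otimes\R^\ell$.

\begin{example}\label{ex:sharp}
Let $\cS=\{A\otimes I_\ell:A\in M_{a,b}\}$, so that $k=ab$, $m=a\ell$, and $n=b\ell$. After reordering tensor factors, $P_\cS=I\otimes\Omega/\ell$ and $P_\cS^\Gamma=I\otimes F/\ell$. Hence $\Wm(P_\cS)\le1/\ell$. Taking $A$ of rank one shows that $d(\cS)^2\ge1/\ell$, so
\[
 \Wm(P_\cS)=\frac1\ell=\sqrt{\frac{k}{mn}} .
\]
Letting $\ell\to\infty$ shows that the leading constant in Theorem~\ref{thm:range} is optimal for every $k$.
\end{example}

\begin{example}\label{ex:clifford}
This example uses the classical Hurwitz--Radon construction. Let $U_1,\dots,U_r$ be anticommuting symmetric orthogonal matrices of order $2^r$, such as $U_a=\sigma_z^{\otimes(a-1)}\otimes\sigma_x\otimes I_2^{\otimes(r-a)}$ with $\sigma_x,\sigma_z$ the real Pauli matrices. The block matrix $M=[U_aU_b]_{a,b=1}^r$ is a certificate, and $M^2=rM$. Thus $M/r=P_\cS$ for a subspace $\cS\subseteq M_{r,2^r}$ of dimension $k=2^r$. Since $(P_\cS+P_\cS^\Gamma)/2=I/r$, we have
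\[
 \Wm(P_\cS)=\frac1r=\sqrt{\frac{k}{mn\log_2k}} .
\]
No lower bound of order $\sqrt{k/(mn)}$ can therefore hold without a restriction on $k$.
\end{example}

\begin{example}\label{ex:sdp}
Keep $\cS$ and $M$ from Example~\ref{ex:clifford} and let $\cS_\ell=\{A\otimes I_\ell:A\in\cS\}$. This subspace still has dimension $k=2^r$, but now $m=r\ell$ and $n=2^r\ell$. Its projection is $M\otimes\Omega/(r\ell)$, after reordering tensor factors. The symmetric matrix
\[
 Y=M\otimes\Omega-M^\Gamma\otimes F+(M-I)\otimes I
\]
satisfies $Y^\Gamma=-Y$ and
\[
 3I+Y-M\otimes\Omega=M\otimes(I+F)+2I\otimes(I-F)\succeq O .
\]
By Lemma~\ref{lem:dual}(b),
\[
 \nu(P_{\cS_\ell})\le\frac3{r\ell}=3\sqrt{\frac{k}{mn\log_2k}} .
\]
Thus Theorem~\ref{thm:range} has no analogue for the SDP, even up to a constant factor and even when the matrices are arbitrarily large compared with $k$.
\end{example}

\section{Some Applications}\label{sec:apps}

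\subsection{Application to Subspaces Far from Rank One}

For square matrices, Theorem~\ref{thm:sdp} bounds the dimension of any subspace on which a relaxation comes within a constant factor of $1/n$. The bound does not depend on $n$.

\begin{corollary}\label{cor:dvor}
Let $\cS\subseteq M_n$ have dimension $k$, and let $C\ge1$.
\begin{enumerate}
 \item[(a)] If $\nu(P_\cS)\le C/n$, and in particular if $\Wm(P_\cS)\le C/n$, then $k\le(2C)^6$.
 \item[(b)] If $d(\cS)^2\le C/n$, then both relaxations exceed $d(\cS)^2$ by a factor of at least $k^{1/6}/(2C)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both statements follow from $\nu(P_\cS)\ge k^{1/6}/(2n)$.
\end{proof}

\begin{remark}
This obstruction does not extend to sum-of-squares proofs of higher degree, such as those behind the hierarchy of \cite{DPS}. If $U_1,\dots,U_k$ are anticommuting symmetric orthogonal matrices, then
\[
 \|w\|^2\Big(\|v\|^2\|w\|^2-\sum_i(v^TU_iw)^2\Big)=\Big\|\,\|w\|^2v-\sum_i(v^TU_iw)U_iw\Big\|^2 .
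\]
For every $k$, this identity of degree six proves the optimal bound $d(\cS)^2\le1/n$ for their span.
\end{remark}

\subsection{Application to Positive Linear Maps and Biquadratic Forms}

The positivity tests in \cite[Section~4.2]{JP} succeed only on maps that are the sum of a completely positive map and a map that vanishes on symmetric matrices. We call such maps \emph{decomposable}. Choi \cite{Choi} found a positive map that is not decomposable. Theorem~\ref{thm:sdp} produces one from every subspace with $d(\cS)^2<k^{1/6}/(2\sqrt{mn})$.

\begin{corollary}\label{cor:maps}
Let $A_1,\dots,A_k$ be an orthonormal basis of $\cS\subseteq M_{m,n}$. If
\[
 d(\cS)^2\le c<\frac{k^{1/6}}{2\sqrt{mn}},
\]
then the map $\Psi(X)=c\tr(X)I-\sum_iA_i^TXA_i$ is positive but not decomposable.
\end{corollary}

\begin{proof}
We have $w^T\Psi(vv^T)w=c\|v\|^2\|w\|^2-f_{P_\cS}(v,w)$. This form is non-negative because $c\ge d(\cS)^2$. If $\Psi$ were decomposable then it would be a sum of squares of bilinear forms. Lemma~\ref{lem:dual}(b) would then give $c\ge\nu(P_\cS)$, contrary to Theorem~\ref{thm:sdp}.
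\end{proof}

\section{Generalization to Complex Subspaces}\label{sec:complex}

Over $\C$, the usual relaxation optimizes over \emph{PPT states}: Hermitian matrices $\rho$ of trace one such that $\rho$ and $\rho^\Gamma$ are both positive semidefinite. It obeys the same lower bound.

\begin{corollary}\label{cor:complex}
If $P$ is the orthogonal projection onto a $k$-dimensional subspace of $\C^m\otimes\C^n$, then some PPT state $\rho$ satisfies
\[
 \tr(P\rho)\ge\frac{k^{1/6}}{2\sqrt{mn}} .
\]
\end{corollary}

\begin{proof}
Let $h$ be the maximum of $\tr(P\rho)$ over PPT states. Strong duality gives $hI-P=U+V^\Gamma$ with $U,V$ Hermitian positive semidefinite. Hence
\[
 h\|v\|^2\|w\|^2-(v\otimes w)^*P(v\otimes w)=(v\otimes w)^*U(v\otimes w)+(v\otimes\overline w)^*V(v\otimes\overline w).
\]
Regard $v$ and $w$ as vectors in $\R^{2m}$ and $\R^{2n}$. The right side is then a sum of squares of real bilinear forms.

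Send $a\in\C^m\otimes\C^n$ to the matrix in $M_{2m,2n}$ of the bilinear form $\operatorname{Re}(a^*(v\otimes w))$. This map is real-linear and multiplies norms by $\sqrt2$. It takes the range of $P$ to a real subspace $\cS$ of dimension $2k$, and $(v\otimes w)^*P(v\otimes w)=2f_{P_\cS}(v,w)$. Lemma~\ref{lem:dual}(b) and Theorem~\ref{thm:sdp} now give $h\ge2\nu(P_\cS)\ge(2k)^{1/6}/(2\sqrt{mn})$.
\end{proof}

In particular, suppose that $x^*Px\le c$ for all unit product vectors $x$, where $c<k^{1/6}/(2\sqrt{mn})$. Then $cI-P$ is an entanglement witness that detects a PPT state, however the subspace was constructed.

\section{Eigenvalues of Certificates}\label{sec:eig}

We return to real matrices. There is a certificate $M$ with $P_\cS\preceq\nu(P_\cS)M$, and it satisfies $\lambda_k(M)\ge1/\nu(P_\cS)$. Theorem~\ref{thm:sdp} is therefore a consequence of the following result.

\begin{theorem}\label{thm:eig}
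If $M\in M_m\otimes M_n$ is a certificate and $1\le k\le mn$, then $\lambda_k(M)\le2\sqrt{mn}\,k^{-1/6}$.
\end{theorem}

The proof bounds a single quantity $R$ from both sides. Large eigenvalues of $M$ force a certain matrix $H_t^2$, built from their eigenvectors, to have a large inner product with some certificate. We let $R$ be the largest such inner product, and bound $(R-2)^2$ by an expression that involves three certificates. A partial transpose changes the sign of the traceless part of each of them, so the term containing all three traceless parts vanishes. The remaining terms are again inner products of the kind that defines $R$.

Fix $M$ and $k$, write $\lambda_i=\lambda_i(M)$, and assume until the end of Lemma~\ref{lem:upper} that $\lambda_k>2$. Put
\[
 L=\frac{\sqrt{mn}}{\lambda_k-2}.
\]
Let $A_1,\dots,A_k\in M_{m,n}$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$, and write $M=\sum_a\vc(C_a)\vc(C_a)^T$. It is convenient to pass to the symmetric orthonormal matrices
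\[
 G_i=\frac1{\sqrt2}\begin{bmatrix}O&A_i\\A_i^T&O\end{bmatrix}\in M_{m+n}.
\]
Let $(K_a)$ be the list consisting of all the matrices $\sqrt2\left[\begin{smallmatrix}O&C_a\\O&O\end{smallmatrix}\right]$ together with their transposes, and define
\[
 \Phi(Z)=\sum_aK_aZK_a^T\qquad\text{and}\qquad\cV=\operatorname{span}\{G_iG_j:1\le i,j\le k\}.
\]
The map $\Phi$ is completely positive and commutes with the transpose. Because the list $(K_a)$ is closed under transposition, it also satisfies $\tr(U\Phi(V))=\tr(\Phi(U)V)$.

\begin{lemma}\label{lem:sym}
With this notation, the following hold.
\begin{enumerate}
 \item[(a)] $\Phi(Z+Z^T)=2\tr(Z)I$ for all $Z\in\cV$.
 \item[(b)] $\sum_aK_aG_iK_a=-2(\lambda_i-2)G_i$ for $1\le i\le k$.
 \item[(c)] $\sum_a\tr(K_a^TK_a)=4mn$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $G_iG_j=\frac12(A_iA_j^T\oplus A_i^TA_j)$, so each member of $\cV$ has the form $Z_1\oplus Z_2$ with $\tr(Z_1)=\tr(Z_2)$. Moreover,
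\[
 \Phi(Z_1\oplus Z_2)=\Big(2\sum_aC_aZ_2C_a^T\Big)\oplus\Big(2\sum_aC_a^TZ_1C_a\Big).
\]
Part (a) now follows from Equation~\eqref{eq:depol}. Since $M^\Gamma=2I-M$, Equation~\eqref{eq:pt} gives $\sum_aC_aA_i^TC_a=(2-\lambda_i)A_i$, and block multiplication gives (b). Part (c) follows from $\sum_a\|C_a\|_{\textup F}^2=\tr(M)=mn$.
\end{proof}

For $t\in\R^k$, let $H_t=\sum_it_iG_i\otimes G_i$. This matrix is symmetric and $\tr(H_t^2)=\|t\|^2$. Define
\[
 R=\max\big\{\tr(NH_t^2) : \|t\|=1,\ N\in M_{m+n}\otimes M_{m+n}\text{ is a certificate}\big\}.
\]
The maximum exists by compactness, and taking $N=I$ shows that $R\ge1$.

\begin{lemma}\label{lem:lower}
We have $R\ge k/(2L^2)$.
\end{lemma}

\begin{proof}
Decompose $\R^{m+n}\otimes\R^{m+n}$ into the four blocks $\R^m\otimes\R^m$, $\R^m\otimes\R^n$, $\R^n\otimes\R^m$, and $\R^n\otimes\R^n$. If $M'$ denotes $M$ with its tensor factors exchanged, then $N=I\oplus M\oplus M'\oplus I$ is a certificate.

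Let $t=(1,\dots,1)/\sqrt k$ and $P=\sum_i\vc(A_i)\vc(A_i)^T$. By Equation~\eqref{eq:pt}, the second diagonal block of $H_t^2$ is $(P^\Gamma)^2/(4k)$. The third is the same matrix with its factors exchanged, and the other two are positive semidefinite. Using \eqref{eq:cs} and then \eqref{eq:flip}, we get
\[
 R\ge\frac{\tr\big(M(P^\Gamma)^2\big)}{2k}\ge\frac{\big(\tr(MP^\Gamma)\big)^2}{2kmn}=\frac{\big(\sum_{i=1}^k(\lambda_i-2)\big)^2}{2kmn}\ge\frac{k}{2L^2}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
We have $R\le4+3L^4$.
\end{lemma}

\begin{proof}
Choose $t$ and $N$ attaining $R$, and put $s_i=t_i/(2(\lambda_i-2))$. Define
\[
 V_{ab}=\sum_{i,j}s_is_j\,G_jK_aG_i\otimes G_iK_bG_j\qquad\text{and}\qquad X=\sum_{a,b}V_{ab}V_{ab}^T .
\]

\emph{Step 1: a lower bound on $\tr(NX)$.} Lemma~\ref{lem:sym}(b) gives
\[
 \sum_{a,b}V_{ab}(K_a\otimes K_b)=\sum_{i,j}t_it_j\,G_jG_i\otimes G_iG_j=(H_t^2)^\Gamma ,
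\]
and $\tr\big(N(H_t^2)^\Gamma\big)=2-R$ by Equation~\eqref{eq:flip}. Let $Q=\sum_aK_a^TK_a$. The matrix $Q\otimes Q$ is fixed by $\Gamma$, so Equation~\eqref{eq:flip} and Lemma~\ref{lem:sym}(c) give $\tr\big(N(Q\otimes Q)\big)=(4mn)^2$. Inequality~\eqref{eq:cs} therefore yields
\begin{equation}\label{eq:step1}
 (R-2)^2\le(4mn)^2\tr(NX).
\end{equation}

\emph{Step 2: cancellation.} For linear maps $\Psi_1,\Psi_2$ on $M_{m+n}$, write
\[
 X(\Psi_1,\Psi_2)=\sum_{i,i',j,j'}s_is_{i'}s_js_{j'}\;G_j\Psi_1(G_iG_{i'})G_{j'}\otimes G_i\Psi_2(G_jG_{j'})G_{i'} .
\]
Then $X=X(\Phi,\Phi)$. Let $T$ be the transpose map. Transposing the second factor and exchanging the indices $i$ and $i'$ shows that
\begin{equation}\label{eq:parity}
 X(\Psi_1,\Psi_2)^\Gamma=X(\Psi_1\circ T,\,T\circ\Psi_2).
\end{equation}
Put $\Delta(Z)=\tr(Z)I$ and $\Phi_0=\Phi-\Delta$. By Lemma~\ref{lem:sym}(a),
\[
 \Phi_0(Z^T)=\Phi_0(Z)^T=-\Phi_0(Z)\quad\text{for all }Z\in\cV .
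\]
Now expand
\[
 X=X(\Delta,\Delta)+X(\Phi_0,\Phi_0)+X(\Phi_0,\Delta)+X(\Delta,\Phi_0).
\]
By Equation~\eqref{eq:parity}, the first two terms are fixed by $\Gamma$. The last two change sign under $\Gamma$, and so have trace zero. Applying Equation~\eqref{eq:flip} to the first two terms gives
\begin{align}
 \tr(NX)&=\tr(X)+\tr\big(NX(\Phi_0,\Delta)\big)+\tr\big(NX(\Delta,\Phi_0)\big)\notag\\
 &\le\tr(X)+\tr\big(NX(\Phi,\Delta)\big)+\tr\big(NX(\Delta,\Phi)\big).\label{eq:three}
\end{align}
The inequality holds because $X(\Delta,\Delta)=\big(\sum_js_j^2G_j^2\big)^{\otimes2}$ is positive semidefinite.

\emph{Step 3: the remaining terms come from certificates.} Define the completely positive map $\Lambda(Z)=\sum_js_j^2G_jZG_j$, and set
\[
 N_0=(\Phi\otimes\Phi)(H_s^2),\qquad N_1=\big((\Phi\circ\Lambda)\otimes\id\big)(N),\qquad N_2=\big(\id\otimes(\Phi\circ\Lambda)\big)(N).
\]
We claim that the three terms in \eqref{eq:three} equal $\tr(N_0H_s^2)$, $\tr(N_1H_s^2)$, and $\tr(N_2H_s^2)$, in that order. Since $\Delta(G_jG_{j'})=\delta_{jj'}I$, we have
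\[
 X(\Phi,\Delta)=\big((\Lambda\circ\Phi)\otimes\id\big)(H_s^2)\quad\text{and}\quad X(\Delta,\Phi)=\big(\id\otimes(\Lambda\circ\Phi)\big)(H_s^2).
\]
Both $\Phi$ and $\Lambda$ are self-adjoint, so this proves the claim for the last two terms. For the first term,
\[
 \tr(X)=\sum_{i,i',j,j'}s_is_{i'}s_js_{j'}\tr\big(\Phi(G_iG_{i'})G_{j'}G_j\big)\tr\big(\Phi(G_jG_{j'})G_{i'}G_i\big).
\]
The two traces in each summand are equal, because $\Phi$ is self-adjoint and commutes with the transpose. Replacing the second by the first gives $\tr(N_0H_s^2)$, as claimed.

Each of $N_0,N_1,N_2$ is positive semidefinite by complete positivity. The matrix $\Lambda(I)=\sum_js_j^2G_j^2$ is a symmetric member of $\cV$ with trace $\|s\|^2$, so $\Phi(\Lambda(I))=\|s\|^2I$ by Lemma~\ref{lem:sym}(a). All of the maps involved commute with the transpose, and hence
\begin{align*}
 N_0+N_0^\Gamma&=\sum_{i,i'}s_is_{i'}\,\Phi(G_iG_{i'})\otimes2\delta_{ii'}I=2\|s\|^2I,\\
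 N_1+N_1^\Gamma&=2\Phi(\Lambda(I))\otimes I=2\|s\|^2I,\\
 N_2+N_2^\Gamma&=2I\otimes\Phi(\Lambda(I))=2\|s\|^2I .
\end{align*}
Thus each $N_j/\|s\|^2$ is a certificate. By the definition of $R$, each of the three terms in \eqref{eq:three} is at most $\|s\|^4R$.

Finally, $\|s\|\le1/(2(\lambda_k-2))$. Combining \eqref{eq:step1} and \eqref{eq:three} gives
\[
 (R-2)^2\le3(4mn)^2\|s\|^4R\le3L^4R .
\]
Since $(R-2)^2\ge R(R-4)$, dividing by $R$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
Let $A\in M_{m,n}$ be a unit eigenvector of $M$ for $\lambda_1$. For unit vectors $v,w$ we have $\lambda_1(v^TAw)^2\le f_M(v,w)=1$. Hence $\lambda_1\le\|A\|^{-2}\le\min\{m,n\}\le\sqrt{mn}$, which proves the theorem when $k\le64$.

Suppose that $k>64$. Since $k\le mn$, we have $2\le2\sqrt{mn/k}\le\frac12\sqrt{mn}\,k^{-1/6}$, so we may assume that $\lambda_k>2$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} give
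\[
 k\le8L^2+6L^6 .
\]
The right side equals $64$ when $L^2=2$, so $L^2>2$ and therefore $k\le8L^6$. It follows that
\[
 \lambda_k=2+\frac{\sqrt{mn}}{L}\le\Big(\frac12+\sqrt2\Big)\sqrt{mn}\,k^{-1/6}\le2\sqrt{mn}\,k^{-1/6}. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:gap}
Theorem~\ref{thm:sdp} and Example~\ref{ex:sdp} place the best exponent of $k$ between $1/6$ and $1/2$, and we leave this gap open. The question bears on Hurwitz's problem. An identity that writes $\|v\|^2\|w\|^2$ on $\R^n\times\R^n$ as a sum of $r$ squares of real bilinear forms is a certificate of rank at most $r$ and trace $n^2$. If Theorem~\ref{thm:sdp} holds with exponent $\gamma$, then applying it to the spans of the leading eigenvectors of this certificate and summing gives $r=\Omega(n^{1/(1-\gamma)})$. At $\gamma=1/6$ this is the exponent $6/5$ that Hrube\v{s}, Wigderson, and Yehudayoff \cite{HWY} obtained for integer coefficients. Exponents approaching $1/2$ would show that the classical construction with $O(n^2/\log n)$ squares is optimal over $\R$ up to a factor $n^{o(1)}$, which is known to be false over $\C$ \cite{Hru}.
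\end{remark}

\end{document}
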